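# The exact order of the convergence rate of a nonmonotone spectral conjugate gradient method

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonmonotone spectral conjugate gradient method of Rong, Su and Gao drives the gradient to zero. We determine, up to constant factors, how far any choice of its parameters can improve its worst-case asymptotic rate at a minimizer with large condition number $\kappa$. If the objective is twice continuously differentiable near the minimizer, the least possible number of iterations per digit has order $\kappa^{2/3}+(2\mu-1)\kappa$, where $\mu$ is the weight of the gradient in the search direction. The best exponent is therefore $2/3$, and it is attained with a small Armijo constant and equally fine backtracking. If the objective is only strongly convex with Lipschitz gradient near the minimizer, the best order is $\kappa$. A small change of the parameter $\beta_k$ gives $O(\sqrt\kappa)$ in the twice differentiable case. The upper bounds hold globally on strictly convex quadratics. The examples for the lower bounds have dimension at most three and may be nonconvex away from the minimizer.

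**Mathematics Subject Classification:** 90C30, 65K05

**Keywords:** unconstrained optimization, spectral conjugate gradient method, nonmonotone line search, convergence rate, lower bound

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ has a Lipschitz continuous gradient. Conjugate gradient methods take steps $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ combines the gradient $g_k=\nabla f(x_k)$ with the previous direction. Rong, Su and Gao [1] proposed

$$d_k=\theta_k\big(-\mu g_k+(1-\mu)\beta_kd_{k-1}\big),\qquad 
\beta_k=\begin{cases}0,& k=0\ \text{ or }\ g_k^Td_{k-1}\le0,\\[2pt] \dfrac{\|g_k\|^2}{g_k^Td_{k-1}+\|g_k\|\|d_{k-1}\|},&\text{otherwise.}\end{cases} \tag{2}$$

Here $\mu\in(\frac12,1]$, $\theta_k>0$ is a spectral step-length, and $\beta_k$ is due to Narushima and Yabe [2]. The step is found by backtracking under the nonmonotone rule of Yu and Pu [3]. The conclusion of [1] is that $g_k\to0$, and no rate is given.

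One might expect this method to be no faster than steepest descent. With exact line searches it is steepest descent, and its directions always lie within $45^\circ$ of $-g_k$. Dai [4] and Zhang and Hager [5] proved linear convergence of nonmonotone methods with such directions, but these estimates need at least order $\kappa$ iterations per digit. For arbitrary directions at a bounded angle and exact line searches, that order is sharp [6]. Even the Fletcher–Reeves and Polak–Ribière–Polyak methods have smooth strongly convex examples on which they do no better than steepest descent [7]. Karimi and Vavasis [8] obtain accelerated guarantees by mixing in accelerated gradient steps. For the Barzilai–Borwein method, the sharp asymptotic rate was found by Yang and Yuan [9]. We know of no bound below order $\kappa$ for (2), and of no lower bound that covers all its parameters.

Let $N$ be the number of iterations needed asymptotically, in the worst case, to divide the distance to a minimizer $x^*$ by $e$. We prove the following for large $\kappa$.

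1. Suppose $f$ is $C^2$ near $x^*$. If the search is monotone, the Armijo constant satisfies $\gamma\le\frac1{10}$, the backtracking factors are at least $1-\gamma$, and the first trial step is long enough, then
$$N\asymp \frac1\gamma+\kappa\,(2\mu-1+\sqrt\gamma).$$
This gives $N\asymp\kappa^{2/3}$ for suitable parameters in the range allowed by [1]. No choice of parameters, including the length of the nonmonotone memory, gives a smaller order.
2. If $f$ is only strongly convex with Lipschitz gradient near $x^*$, every choice of parameters has $N=\Omega(\kappa)$.
3. Changing the denominator of $\beta_k$ by a factor between $0.8$ and $1.5$, and taking $\mu=\frac12$, gives $N=O(\sqrt\kappa)$ in the $C^2$ case for suitable line search parameters. The directions still lie within $45^\circ$ of $-g_k$.

The upper bounds rest on a comparison with billiards. When $\gamma$ is small, the longest acceptable step crosses the sublevel set almost from wall to wall. When $\mu$ is near $\frac12$ and $d_{k-1}$ meets the wall almost head on, (2) is nearly a mirror reflection. A billiard in an ellipsoid conserves the Joachimsthal integral $|g_k^Td_k|/\|d_k\|$ [10]. We show that the method lets this quantity decay only slowly, so that it obeys a perturbed form of Polyak's heavy ball equation [11]. Reflected directions and bouncing dynamics were used for optimization in other ways in [12, 13]. Our three-dimensional example adapts the cycles that defeat the heavy ball method in [14, 15].

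Section 2 describes the algorithm and its geometry. Section 3 proves the upper bounds, and Section 4 the lower bounds. Throughout, $C$ denotes an absolute constant that may change from line to line, and $\asymp$ means equality up to such constants.

## 2 The nonmonotone spectral conjugate gradient method

We restate the method of [1] with stopping tolerance zero. We also allow the endpoint $\mu=\frac12$, and write $\epsilon=2\mu-1$ and $f_k=f(x_k)$.

**Algorithm 2.1**

**Step 0.** Choose $x_0$, $\mu\in[\frac12,1]$, $\gamma\in(0,1)$, $\delta>0$, $0<\sigma_1<\sigma_2<1$, an integer $M\ge1$ and $\lambda\in(0,1/M]$. Set $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise compute $d_k$ by (2).

**Step 2.** Choose weights $\lambda_{kr}\ge\lambda$, $0\le r<\min\{k+1,M\}$, with sum $1$. Put $C_k=\max\{f_k,\sum_r\lambda_{kr}f_{k-r}\}$.

**Step 3.** Set $\alpha=-\delta g_k^Td_k/\|d_k\|^2$. Until
$$f(x_k+\alpha d_k)\le C_k+\gamma\alpha g_k^Td_k, \tag{3}$$
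replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$.

**Step 4.** Set $x_{k+1}=x_k+\alpha d_k$ and $k:=k+1$, and return to Step 1.

A *run* is an infinite sequence produced by any admissible choices in Steps 2 and 3. Put

$$u_k=\frac{g_k}{\|g_k\|},\quad v_k=\frac{d_k}{\|d_k\|},\quad J_k=-g_k^Tv_k,\quad t_k=\|x_{k+1}-x_k\|,\quad D_k=t_kJ_k .$$

For $\phi\in[0,\pi]$ let $c=\cos\phi$, $s=\sin\phi$ and $\rho=(1-\mu)/\mu$. Let $b=\rho/(1+c)$ if $c>0$ and $b=0$ otherwise, and define

$$p=(1-2bc+b^2)^{-1/2},\qquad q=bp,\qquad a=p(1-bc),\qquad w=1-q^2 .$$

Direct expansion gives

$$p=a+qc,\qquad a^2+q^2s^2=1,\qquad w=p^2(1-2bc),\qquad a^2-c^2=s^2w. \tag{4}$$

If $\phi$ is the angle between $u_k$ and $v_{k-1}$, then (2) says that

$$v_k=qv_{k-1}-pu_k,\qquad J_k=a\|g_k\|. \tag{5}$$

The first trial point is $x_k+\delta J_kv_k$, and the accepted step satisfies $f_{k+1}\le C_k-\gamma D_k$. In particular, the spectral step-length $\theta_k$ has no effect on the iterates, so we need not specify it.

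**Lemma 2.1** We have $0\le q\le1$, $1/\sqrt2\le a\le1$ and $\frac12\le pa\le2$. If $c\le0$, then $q=0$ and $p=a=w=1$. If $c>0$, then

$$\frac{s^2+\epsilon}{10}\le w\le s^2+8\epsilon. \tag{6}$$

Proof: The case $c\le0$ is immediate. Let $c>0$. Since $\epsilon\le1-\rho\le2\epsilon$, the number

$$1-2bc=\frac{(1-c)+2c(1-\rho)}{1+c}$$

lies between $\max\{s^2/4,\epsilon\}$ and $(s^2+8\epsilon)/(1+c)^2$. Also $1/(1+c)\le1-bc\le1$ and $(1-bc)^2\le p^{-2}\le2$. With (4), these give (6), and hence $q\le1$. Next, $qs/a=bs/(1-bc)\le\rho s\le1$, so $a^2\ge\frac12$. Finally, $pa=a^2/(1-bc)\in[\frac12,2]$. ∎

## 3 The convergence rate of the algorithm

Fix $m>0$ and $\kappa\ge1$. The parameters of the algorithm may depend on both.

**Assumption 3.1**

A: $f$ is bounded below, $\nabla f$ is Lipschitz continuous, and $\nabla f(x^*)=0$.

B1: In some ball around $x^*$, $f$ is $m'$-strongly convex and $\nabla f$ is $\kappa m'$-Lipschitz, for some $m'\ge m$.

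B2: $f$ is $C^2$ near $x^*$, and $\nabla^2f(x^*)$ has least eigenvalue at least $m$ and condition number at most $\kappa$.

For fixed parameters and $i=1,2$, define

$$N_i=\sup\ \limsup_{k\to\infty}\frac{k}{\log(1/\|x_k-x^*\|)}.$$

The supremum is over all dimensions, all $f$ satisfying A and B$i$, and all runs converging to $x^*$. Thus $e^{-1/N_i}$ is the worst R-linear convergence factor.

We normalize $x^*=0$ and $f(x^*)=0$. For $k\ge M$ put $F_k=\max_{0\le r<M}f_{k-r}$. By (3), $F_k$ is nonincreasing. The first lemma is the summation estimate of [3] and [1, Lemma 3.3], started at an arbitrary index.

**Lemma 3.1** If $l\ge M$ and $f_k\ge0$ for all $k\ge l$, then $\sum_{k\ge l}D_k\le F_l/(\gamma\lambda)$.

Proof: Let $E_j=D_j$ for $j\ge l$ and $E_j=0$ for $j<l$. Put $B_k=F_l-\gamma\lambda\sum_{j<k}E_j$. We claim that $f_k\le B_{k-1}-\gamma E_{k-1}$ for all $k>l-M$. This is clear for $k\le l$. If it holds up to some $k\ge l$, then $f_k\le B_k$ and

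$$\sum_{r=0}^{M-1}\lambda_{kr}f_{k-r}\le B_{k-M}-\gamma\lambda\sum_{r=0}^{M-1}E_{k-r-1}=B_k .$$

So $C_k\le B_k$, and (3) gives the claim for $k+1$. Hence $B_k\ge f_k\ge0$ for all $k\ge l$. ∎

For the next two lemmas, assume A and B2, consider a run converging to $0$, and suppose that

$$\gamma\le\tfrac1{10},\qquad \sigma_1\ge1-\gamma,\qquad \delta\ge2/m. \tag{7}$$

Put $\eta=5\gamma\le\frac12$. Let $L$ be the largest eigenvalue of $A=\nabla^2f(0)$.

**Lemma 3.2** For all large $k$,

$$D_k\ge J_k^2/L,\qquad g_{k+1}^Tv_k\ge(1-\eta)J_k. \tag{8}$$

If $f$ is quadratic, (8) holds for all $k$ and every run.

Proof: Fix a ball around $0$ on which $(1-\gamma/4)A\preceq\nabla^2f\preceq(1+\gamma/4)A$. For large $k$ it contains the segment from $x_k$ to $x_k+(t_k/\sigma_1)v_k$. For a quadratic we may use the whole space. Put $h=v_k^TAv_k\in[m,L]$.

If the first trial is accepted, then $ht_k=h\delta J_k\ge2J_k$. Otherwise some length $t\le t_k/\sigma_1$ was rejected. Since $C_k\ge f_k$, this implies $(1+\gamma/4)ht>2(1-\gamma)J_k$. In both cases

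$$ht_k\ge\frac{2(1-\gamma)^2}{1+\gamma/4}J_k\ge J_k .$$

This proves the first inequality. It also gives $g_{k+1}^Tv_k\ge-J_k+(1-\gamma/4)ht_k\ge(1-5\gamma)J_k$. ∎

The next lemma is the heavy ball equation. The momentum is $W_k=J_kv_k$, and the error is controlled by the quantities $\Delta_k=J_k-(1-\eta)J_{k-1}$, which almost telescope.

**Lemma 3.3** Let $\omega=\sqrt{\eta(8\epsilon+\sqrt\eta)}$, so that $\omega\ge\eta$. If (8) holds at index $k-1$, then $\Delta_k\ge0$ and

$$W_k-W_{k-1}=-\tau_kg_k+e_k,\qquad \tau_k\ge\tfrac12,\qquad \|e_k\|\le5\omega\,(J_k+\Delta_k/\eta). \tag{9}$$

Proof: Put $G=\|g_k\|$ and use the notation of (5). By (8), $c>0$, and by (4), $a\ge c$. Thus

$$J_k=Ga\ge Gc\ge(1-\eta)J_{k-1}.$$

It follows that $0\le G(a-c)\le\Delta_k$ and $|Gc-J_{k-1}|\le\Delta_k+2\eta J_k$.

Write $v_{k-1}=cu_k+v^\perp$, where $v^\perp$ is orthogonal to $u_k$ and has norm $s$. Then $v_k=-au_k+qv^\perp$. So the equation in (9) holds with

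$$\tau_k=a^2+c^2\ge\tfrac12,\qquad e_k=G(aq-c)v^\perp+(Gc-J_{k-1})v_{k-1}.$$

Since $|aq-c|\le a(1-q)+(a-c)\le w+(a-c)$, we obtain

$$\|e_k\|\le Gsw+2\Delta_k+2\eta J_k. \tag{10}$$

Let $\xi=s^2w=a^2-c^2$. Then $G\xi\le2G(a-c)\le2\Delta_k$. By (6), $w^2\le\xi+8\epsilon w$, so $w\le8\epsilon+\sqrt\xi$. Therefore

$$(sw)^2=\xi w\le\xi(8\epsilon+\sqrt\xi)\le\omega^2\max\{1,\xi/\eta\}^2 .$$

Hence $Gsw\le\omega(G+G\xi/\eta)\le\omega(\sqrt2J_k+2\Delta_k/\eta)$. Substituting this in (10) and using $\eta\le\omega$ proves (9). ∎

**Theorem 3.1** Under (7),

$$N_2\le\frac C\lambda\Big(\frac M\gamma+\kappa(\epsilon+\sqrt\gamma)\Big). \tag{11}$$

If $f$ is a quadratic satisfying B2, there is a positive integer $T$ obeying a bound of the same form such that, from every starting point,

$$f_k-f(x^*)\le2^{-\lfloor(k-M)/T\rfloor}\big(f_0-f(x^*)\big)\qquad(k\ge M).$$

Proof: Take $l\ge M$ so large that, for all $k\ge l$, (8) holds and $x_k$ lies in the ball of Lemma 3.2. For a quadratic, every $l\ge M$ will do. Put $\Sigma=F_l/(\gamma\lambda)$. Lemmas 3.1 and 3.2 give

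$$\sum_{k\ge l}D_k\le\Sigma,\qquad \sum_{k\ge l}J_k^2\le L\Sigma .$$

In the ball, $f(x)\ge L\|x\|^2/(3\kappa)$. So $\|x_k\|\le R:=\sqrt{3\kappa F_l/L}$ for $k\ge l$.

Fix an integer $T\ge\max\{2M,1/\eta\}$ and put $Y=\sqrt{TL\Sigma}$. Unmarked sums below run over $l<k\le l+T$. By Cauchy–Schwarz, $\sum J_k\le Y$ and $\sum J_{k-1}\le Y$. Since $J_{k+i}\ge(1-\eta)^iJ_k$, every $k\ge l$ satisfies

$$J_k^2\le2\eta\sum_{j\ge k}J_j^2\le2\eta L\Sigma\le2\eta^2Y^2 .$$

Consequently

$$\sum\Delta_k=J_{l+T}-J_l+\eta\sum J_{k-1}\le(1+\sqrt2)\eta Y,$$

and (9) gives $\sum\|e_k\|\le18\omega Y$.

Take the inner product of (9) with $x_k$ and sum by parts. Since $W_k^T(x_{k+1}-x_k)=D_k$,

$$\sum\tau_kg_k^Tx_k=W_l^Tx_{l+1}-W_{l+T}^Tx_{l+T+1}+\sum D_k+\sum e_k^Tx_k\le\Sigma+21\omega RY .$$

By convexity, $g_k^Tx_k\ge f_k\ge0$. Therefore $\sum f_k\le2\Sigma+42\omega RY$.

Convexity also gives $f_{j+1}\ge f_j-D_j$. So, for $l+M\le k\le l+T$,

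$$F_{l+T}\le F_k\le f_k+\sum_{j=k-M+1}^{k-1}D_j .$$

There are at least $T/2$ such indices. Summing over them yields $\frac T2F_{l+T}\le(M+1)\Sigma+42\omega RY$, and so

$$\frac{F_{l+T}}{F_l}\le\frac{2(M+1)}{\gamma\lambda T}+146\,\omega\sqrt{\frac{\kappa}{\gamma\lambda T}} .$$

The right side is at most $\frac12$ for

$$T=\big\lceil C(M+\kappa\omega^2)/(\gamma\lambda)\big\rceil \tag{12}$$

with $C$ large enough, and this $T$ is at least $\max\{2M,1/\eta\}$. Thus $F_k$ halves every $T$ iterations, and $\|x_k\|=O(2^{-k/(2T)})$. Since $\omega^2\le40\gamma(\epsilon+\sqrt\gamma)$, both assertions follow. ∎

The term $\kappa\sqrt\gamma$ in (11) arises because (2) is only approximately a reflection. It can be reduced by making the reflection exact for $\phi\le\pi/4$.

**Theorem 3.2** Take $\mu=\frac12$, and replace the nonzero value of $\beta_k$ in (2) by

$$\hat\beta_k=\frac{\|g_k\|^2}{\max\{2g_k^Td_{k-1},\ \sqrt2\,\|g_k\|\|d_{k-1}\|\}} .$$

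Every direction then lies within $45^\circ$ of $-g_k$. Under (7), Theorem 3.1 holds with the bound $\frac C\lambda(M/\gamma+\kappa\gamma)$. For $\kappa\ge100$, $M=\lambda=1$ and $\gamma=\kappa^{-1/2}$, this bound is $O(\sqrt\kappa)$.

Proof: Now $b=1/\max\{2c,\sqrt2\}$ for $c>0$, and (4) and (5) remain valid.

If $c\ge1/\sqrt2$, then $w=0$ and $a=c$. If $0<c<1/\sqrt2$, then $w>0$ and $s>1/\sqrt2$. In this case $qs/a=bs/(1-bc)\le1$, because $b(s+c)\le1$.

In both cases $q\le1$, $a\ge1/\sqrt2$ and $sw\le\sqrt2\,\xi$. So (10) holds and $Gsw\le2\sqrt2\Delta_k$, which gives (9) with $\omega=\eta$. The proof of Theorem 3.1 now applies, and (12) gives the stated bound. ∎

**Remark 3.1** These bounds count iterations, that is, gradient evaluations. Fine backtracking carried out one trial at a time uses many function values. For convex $f$, however, the lengths satisfying (3) form an interval. With the constant factor $1-\gamma$, the accepted trial can then be located by doubling and bisection on the exponent. This takes $O(\log(2/\gamma)+\log\log(3+\delta L'))$ function values, where $L'$ is a Lipschitz constant of $\nabla f$.

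## 4 Lower bounds for the convergence rate

The parameters in Step 0 are now arbitrary. We construct runs that repeat their shape at every iteration while shrinking by a factor $\chi$. Put

$$\bar\gamma=\frac{2\gamma}{M+1},\qquad H(\chi)=\frac1M\sum_{r=0}^{M-1}\sum_{i=0}^r\chi^{-2i}\qquad(0<\chi\le1).$$

The function $H$ is nonincreasing, $H(1)\ge1$, and $\bar\gamma H(1)=\gamma$. If $1-\chi\le\bar\gamma/8$, then $\chi^{2(M-1)}\ge\frac12$. Hence

$$H(\chi)\le2H(1)\qquad\text{whenever }1-\chi\le\bar\gamma/8. \tag{13}$$

A *model* consists of an angle $\phi\in[0,\pi]$, a number $\chi\in(0,1)$, an orthogonal matrix $S$, a unit vector $v$, and a strongly convex function $Q$ with Lipschitz gradient. We require $Q(\tau Sx)=\tau^2Q(x)$ for all $\tau>0$ and all $x$, and

$$v^TSv=q-pc,\qquad \nabla Q(z)=qS^{-1}v-v,\qquad\text{where }z=-(I-\chi S)^{-1}v. \tag{14}$$

Note that $z+v=\chi Sz$. Write $g=\nabla Q(z)$. From (4) and (14),

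$$\|g\|=p,\qquad g^TS^{-1}v=pc,\qquad g^Tv=-pa. \tag{15}$$

The ratio of the actual decrease to the linearly predicted decrease is

$$\Gamma=\frac{Q(z)-Q(z+v)}{pa}=\frac{(1-\chi^2)Q(z)}{pa}.$$

**Lemma 4.1** Suppose a model satisfies $\Gamma H(\chi)=\gamma$. For arbitrarily large $\nu$, there is a function $f$ that satisfies A, equals $\nu Q$ near $0$, and has a run $x_k=\chi^kS^kz$. This run uses equal weights and a constant backtracking factor.

Proof: Put $v_k=S^kv$ and $t_k=\chi^k$, so that $x_{k+1}=x_k+t_kv_k$. The gradient of $\nu Q$ at $x_k$ is $\nu\chi^kS^kg$. By (15), it makes the angle $\phi$ with $v_{k-1}$. So (5) and (14) produce the direction $v_k$, with $J_k=\nu pa\chi^k$.

Choose $\sigma\in[\sigma_1,\sigma_2]$ so that none of the points

$$y_{ki}=x_k+\sigma^{-i}t_kv_k\qquad(k\ge0,\ i\ge1)$$

equals $0$ or an iterate. This excludes only countably many values of $\sigma$. Take any integer $j\ge1$ and define $\nu$ by $\delta\sigma^j\nu pa=1$. The successive trial points at iteration $k$ are then $y_{kj},\dots,y_{k1},x_{k+1}$.

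For $k\ge M$, equal weights and the values of $\nu Q$ give

$$C_k-\nu Q(x_{k+1})=\nu Q(x_k)(1-\chi^2)H(\chi)=\Gamma H(\chi)D_k=\gamma D_k .$$

So $x_{k+1}$ is accepted. The function $t\mapsto\nu Q(x_k+tv_k)+\gamma tJ_k-C_k$ is strictly convex, nonpositive at $0$, and zero at $t_k$. It is therefore positive for $t>t_k$, and all the $y_{ki}$ are rejected. These conclusions persist for any $f\ge\nu Q$ that equals $\nu Q$ near $x_1,x_2,\dots$

It remains to arrange the first $M$ iterations. Take disjoint small closed balls centred at $x_0$ and at the distinct points $y_{ki}$ with $k<M$ and $i\le j$. Choose them to avoid $0,x_1,x_2,\dots$ On each ball take a smooth cutoff $\zeta\ge0$ that is supported in the ball and equals $1$ near its centre. To $\nu Q$ add $B\zeta$ on each ball around a point $y_{ki}$, and add

$$\zeta(x)\big[B-\nu Q(x_0)-\nu(pa\,v+g)^T(x-x_0)\big]$$

on the ball around $x_0$. Call the result $f$. For large $B$ we have $f\ge\nu Q$, and $f$ satisfies A.

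Now $f(x_0)=B$ and $\nabla f(x_0)=-\nu pa\,v$, so $v_0$ and $J_0$ have the required values. For $k<M$ we have $B/M\le C_k\le B$. The points $y_{ki}$ have values at least $B$ and are rejected. The point $x_{k+1}$ is accepted once $B$ is large enough. ∎

We always take $\nu$ so large that $\nu Q$ is $m$-strongly convex. For $\chi\ge\frac12$, the run of Lemma 4.1 needs

$$\frac1{\log(1/\chi)}\ge\frac1{2(1-\chi)} \tag{16}$$

iterations per factor $e$.

**Theorem 4.1** Let $\kappa\ge2^{18}$. For every choice of the parameters of Algorithm 2.1,

$$\min\{N_1,N_2\}\ge C^{-1}\Big(\frac1{\bar\gamma}+\kappa(\epsilon+\sqrt{\bar\gamma})\Big)\ge C^{-1}\big(\kappa^{2/3}+\epsilon\kappa\big).$$

The examples have dimension at most two and are quadratic near the minimizer.

Proof: The second inequality follows by comparing $\bar\gamma$ with $\kappa^{-2/3}$. For the first, we use models in which $S$ is $-1$, $1$ or $\operatorname{diag}(-1,1)$, and

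$$Q(x)=\tfrac12x^T(I-qS)(I-\chi S)x .$$

The gradient condition in (14) then holds automatically. Since $Q$ is quadratic, $Q(z)-Q(z+v)=-\frac12(g+\chi Sg)^Tv$. By (15),

$$\Gamma=\tfrac12(1-\chi c/a). \tag{17}$$

Put $\Lambda=\epsilon+\sqrt{\bar\gamma}$ and $K=\kappa\Lambda$.

*Case 1:* $K\bar\gamma\le2^{15}$. Then $\kappa\bar\gamma^{3/2}\le2^{15}$, so $\bar\gamma\le\frac14$. Take $S=-1$, $v=1$ and $\phi=0$. Here $a=c=1$ and $q-pc=-1$, so this is a model for every $\chi$, with $\Gamma=(1-\chi)/2$.

The product $\Gamma H(\chi)$ is at least $\gamma$ at $\chi=1-2\bar\gamma$ and tends to $0$ as $\chi\to1$. So it equals $\gamma$ at some $\chi\ge1-2\bar\gamma$. Lemma 4.1 and (16) give the lower bound $1/(4\bar\gamma)$. This suffices because $K\le2^{15}/\bar\gamma$.

*Case 2:* $K\bar\gamma>2^{15}$. Define $\phi_0\in(0,\pi/2)$ by $s_0^2=\sin^2\phi_0=\bar\gamma/(32\Lambda)$. Since $\bar\gamma/\Lambda\ge\Lambda-2\epsilon$, we have $s_0^2+\epsilon\ge\Lambda/32$. Lemma 2.1 then gives $w\ge\Lambda/320$ for every $\phi\in[\phi_0,\pi]$.

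For these angles take $S=\operatorname{diag}(-1,1)$. By (4), $|q-pc|=|qs^2-ac|\le1$, so there is a unit vector $v$ satisfying (14). Define $\chi$ by

$$\frac{1-\chi}{1+\chi}=\frac{1+q}{\kappa(1-q)}. \tag{18}$$

The right side is at most $4/(\kappa w)\le1280/K$. Hence

$$0<1-\chi\le2560/K\le\bar\gamma/8, \tag{19}$$

and $Q$ has condition number exactly $\kappa$.

At $\phi_0$ we have $w\le8\Lambda$ and $1-c/a\le2s_0^2w\le\bar\gamma/2$. By (17) and (19), $\Gamma\le\bar\gamma/2$. By (13), $\Gamma H(\chi)\le\gamma$.

Now increase $\phi$ from $\phi_0$ to $\pi$. Then continue with the one-dimensional models $S=1$, $v=1$, $\phi=\pi$, increasing $\chi$ from $(\kappa-1)/(\kappa+1)$ towards $1$. On this last part $\Gamma=(1+\chi)/2$, so $\Gamma H(\chi)\to H(1)>\gamma$. The bound (19) holds along the whole path.

The product $\Gamma H(\chi)$ is continuous along the path except at $\phi=\pi/2$. There $\Gamma=\frac12$ is continuous, while $q$ drops to $0$. By (18), $\chi$ can only jump up, so $\Gamma H(\chi)$ can only jump down. It must therefore take the value $\gamma$. Lemma 4.1, (16) and (19) give the lower bound $K/5120$. This suffices because $K>1/\bar\gamma$. ∎

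**Remark 4.1** For fixed $M$, some fineness of the backtracking is necessary for any gain over order $\kappa$. Let $\gamma'=\max\{\gamma,(1-\sigma_1)/2\}$, and suppose a quadratic model has $\Gamma H(\chi)=\gamma'$. For $k\ge M$, the test (3) at length $\tau t_k$ reads

$$(1-\gamma')\tau^2+(\gamma'-\Gamma)(\tau^2-1)-(1-\gamma)\tau\le0 .$$

It holds at $\tau=1$. It fails for all $\tau\ge1/\sigma$ if $\sigma$ is close enough to $\sigma_1$, since $\gamma'\ge\Gamma$ and $1-\gamma'>\sigma(1-\gamma)$. So Lemma 4.1 applies to this model, and Theorem 4.1 holds with $\gamma'$ in place of $\gamma$. In particular, $N_2\ge C^{-1}\kappa\sqrt{(1-\sigma_1)/M}$.

The next theorem shows that the second derivative at the minimizer is also necessary.

**Theorem 4.2** Let $\kappa\ge2^{18}$. For every choice of the parameters of Algorithm 2.1, $N_1\ge C^{-1}\kappa$. The examples have dimension at most three.

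Proof: By Theorem 4.1, we may assume that

$$\epsilon\le\frac1{32},\qquad \frac{4800}\kappa\le\bar\gamma\le\frac1{5760}.$$

For $\phi\in[\pi/6,\pi/4]$, (6) gives $\frac1{40}\le w\le\frac34$. Hence $q\ge\frac12$ and $1-q\ge\frac1{80}$. Define $\chi$ by $(1-q)(1-\chi)=5/\kappa$. Then $1-\chi\le400/\kappa\le\bar\gamma/8$.

Consider the continuous function

$$P(\phi)=\frac{1+2(q-pc)}3=\frac{1-2ac+2qs^2}3 .$$

Since $a\ge c$ and $q\le1$, we have $P\le\frac13$ on this interval and $P(\pi/6)\le0$. At $\pi/4$ we have $ac\le\sqrt7/4$ and $qs^2\ge\frac14$, so $P(\pi/4)\ge\frac1{18}$. Let $\phi_0$ be the last zero of $P$ in the interval. From now on $\phi\in[\phi_0,\pi/4]$.

Identify $R^3$ with $\mathbb C\times R$. Let $S$ multiply the first coordinate by $\varpi=e^{2\pi i/3}$ and fix the second. Take $v=(\sqrt{1-P},\sqrt P)$. Then $v^TSv=(3P-1)/2=q-pc$, and

$$z=(z',z'')=-\Big(\frac{\sqrt{1-P}}{1-\chi\varpi},\ \frac{\sqrt P}{1-\chi}\Big).$$

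The gradient condition in (14) becomes $\nabla Q(z)=(\Omega z',\,5z''/\kappa)$, where

$$\Omega=(1-q\bar\varpi)(1-\chi\varpi)=1+q\chi+\frac{q+\chi}2+i\,\frac{\sqrt3}2(q-\chi).$$

Since $q,\chi\in[\frac12,1]$, we have $\frac74\le\operatorname{Re}\Omega\le3$ and $|\operatorname{Im}\Omega|\le\sqrt3/4$. With $\psi_0=\arg z'$, define

$$Q(re^{i\psi},x'')=\frac{r^2}2\Big(\operatorname{Re}\Omega+\frac23\operatorname{Im}\Omega\,\sin3(\psi-\psi_0)\Big)+\frac5{2\kappa}(x'')^2 .$$

This function is $C^1$, homogeneous of degree two and invariant under $S$, and it has the required gradient at $z$. In the polar frame, the Hessian of $\frac12r^2\sin3\psi$ at $r>0$ is

$$\begin{pmatrix}\sin3\psi&\frac32\cos3\psi\\ \frac32\cos3\psi&-\frac72\sin3\psi\end{pmatrix},$$

which has norm at most $4$. So the Hessian of the planar part of $Q$ has its eigenvalues in $[\frac12,5]$ for $r>0$. It follows that $Q$ is $(5/\kappa)$-strongly convex with a $5$-Lipschitz gradient, and we have a model.

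Its value at $z$ is

$$Q(z)=\tfrac12\operatorname{Re}\Omega\,|z'|^2+\frac{(1-q)P}{2(1-\chi)},\qquad\text{with }|z'|\le1 .$$

Recall that $\frac12\le pa\le2$. At $\phi_0$ we get $\Gamma\le6(1-\chi)\le\bar\gamma/2$, so $\Gamma H(\chi)\le\gamma$ by (13). At $\pi/4$ we get $\Gamma\ge(1-q)P/4\ge\frac1{5760}\ge\bar\gamma$, so $\Gamma H(\chi)\ge\gamma$. By continuity, some $\phi$ gives $\Gamma H(\chi)=\gamma$. Lemma 4.1 and (16) now yield $N_1\ge\kappa/800$. ∎

**Theorem 4.3** Let $\kappa\ge2^{18}$ and $\mu\in[\frac12,1]$. Taking the infimum over all other parameters of Algorithm 2.1,

$$\inf N_2\asymp\kappa^{2/3}+(2\mu-1)\kappa,\qquad \inf N_1\asymp\kappa .$$

In particular, the infimum of $N_2$ over the whole parameter range of [1] has order $\kappa^{2/3}$. For $M=\lambda=1$ and any parameters satisfying (7),

$$N_2\asymp\frac1\gamma+\kappa\,(2\mu-1+\sqrt\gamma).$$

Proof: The lower bounds are Theorems 4.1 and 4.2. The last formula follows from Theorems 3.1 and 4.1, since $\bar\gamma=\gamma$ when $M=1$. Taking $\gamma=\kappa^{-2/3}$ in it gives the upper bound for $\inf N_2$. Taking also $\mu=\frac12(1+\kappa^{-1/3})$ gives order $\kappa^{2/3}$.

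For $N_1$, take $M=1$, $\gamma=\sigma_1=\frac12$ and $\delta\ge1/m$, and put $L=\kappa m'$. For large $k$, every length up to $J_k/L$ is accepted, so $t_k\ge J_k/(2L)$. By Lemma 2.1 and strong convexity,

$$f_k-f_{k+1}\ge\frac{\|g_k\|^2}{8L}\ge\frac{f_k}{4\kappa}.$$

Hence $N_1\le8\kappa$. ∎
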